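# Dual solvability makes duality gaps one-dimensional: Moreau-Rockafellar results for composed convex functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Rockafellar formulae for a composed convex function $f+g\circ h$ contain a weak\* closure. We prove that in Banach spaces this closure is a limit along a single line segment, provided the dual problem is solvable for all nearby linear perturbations with finite primal value. No interior points, reflexivity or separability are required. Under this assumption there is no duality gap at intrinsic core points of the domain of the conjugate. It also follows that stable strong duality is equivalent to a dual feasibility condition together with closedness along lines. With the same tool we determine exactly the ordered Banach spaces for which the formulae remain valid when $h$ has only a closed epigraph and a closed domain. In every other ordered Banach space the example conjectured by Boţ, Grad and Wanka exists, even with a closed domain.

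**Keywords:** conjugate functions, Moreau-Rockafellar results, dual attainment, stable strong duality, closed graph theorem

**AMS Subject Classification:** 90C25; 49N15; 46A30; 46B40

## 1. Introduction

Boţ, Grad and Wanka [2] showed that the conjugate of $f+g\circ h$ is the weak\* lower semicontinuous hull of a dual value function, when $h$ is cone-convex and star lower semicontinuous. They characterized stable strong duality by the weak\* closedness of a set of epigraphs, in the spirit of [5]. Two questions remain. What can make such a set fail to be closed? How much semicontinuity of $h$ is needed? The second question is the subject of the conjecture ending [2].

In finite dimensions the hull of a convex function is computed along a segment starting from a relative interior point [17, Theorem 7.5]. The standard infinite-dimensional substitute, the Robinson-Ursescu theorem [16, 18], needs an interiority condition. Moreover, it controls only the norm topology, while the hull in question is a weak\* one. Recent work on composed functions [6, 9, 19] is finite-dimensional, and nonreflexive problems are treated in [7] under Slater-type conditions.

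Our main result, Theorem 3.1, is a segment formula in which interior points are replaced by attainment. Suppose that the spaces are Banach and that the dual problems are solvable for all nearby perturbations with finite primal value. Then the duality gap equals the jump of the dual value function along one segment. For instance, if the objective has bounded domain, solvability of the dual problem under all small linear perturbations already excludes a gap. In Banach spaces stable strong duality can thus fail for only three reasons: an infeasible dual problem, an unattained dual value, or a jump along a line. We are not aware of an earlier published result of this type, even for Hilbert spaces.

We then answer the second question for functions with closed domain. Two conditions on sequences in the ordered space are necessary and sufficient for every such cone-convex function with closed epigraph to be star lower semicontinuous. They are also necessary and sufficient for the validity of the coupled formula of [2]. Neither reflexivity nor normality of the cone is necessary. The closest earlier results we know are those of Pennanen [15] and Gissler and Hoheisel [9], which concern finite dimensions and multipliers in the relative interior of the dual cone.

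The combination of Baire's theorem with convex series goes back to proofs of the open mapping theorem, see [11, 16, 18]. Convex $F_\sigma$ sets play a related role in the theory of semi-embeddings [3]. Our localization step is the argument of Brøndsted and Rockafellar [4].

## 2. Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Banach spaces and $C\subseteq Y$ is a closed convex cone, not necessarily pointed. It induces the preorder $\le_C$ and has the dual cone $C^*$. We write $\operatorname{co}$, $\delta_U$ and $\sigma_U$ for convex hull, indicator function and support function, and $\operatorname{cl}v$ for the lower semicontinuous hull of $v$. In dual spaces hulls and closures are weak\*, but *balls* are always closed norm balls of positive radius. A point $x$ of a convex set $U$ lies in the *intrinsic core* $\operatorname{icr}U$ if for each $z\in U$ one has $x-\varepsilon(z-x)\in U$ for some $\varepsilon>0$.

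Let $\Phi:X\times Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $\Phi(\cdot,0)\not\equiv+\infty$. We call $\Phi$ a *perturbation function* and put
$$p=(\Phi(\cdot,0))^*,\qquad \eta=\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*),\qquad E=\operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*).$$
Then $-p(x^*)$ and $-\eta(x^*)$ are the values of
$$(P_{x^*})\quad\inf_{x\in X}\{\Phi(x,0)-\langle x^*,x\rangle\},\qquad\qquad(D_{x^*})\quad\sup_{y^*\in Y^*}\{-\Phi^*(x^*,y^*)\}.$$
A problem is *solvable* if its value is finite and attained. *Stable strong duality* means that $p(x^*)=\min_{y^*}\Phi^*(x^*,y^*)$ for all $x^*\in X^*$.

**Lemma 2.1** ([2, Theorem 2.2 and Lemma 2.4], see also [5])**:** *One has $p=\operatorname{cl}\eta$. Stable strong duality holds if and only if $E$ is weak\* closed.*

Let $h:X\to Y^\bullet=Y\cup\{\infty_Y\}$ be proper and $C$-convex. For $\lambda\in C^*$, the function $(\lambda h)$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere. The function $h$ is *$C$-epi-closed* if $\{(x,y)\in X\times Y:h(x)\le_Cy\}$ is closed. It is *star $C$-lower semicontinuous* if $(\lambda h)$ is lower semicontinuous for every $\lambda\in C^*$. The latter property implies the former and, by taking $\lambda=0$, that $\operatorname{dom}h$ is closed.

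We call $(f,g)$ *admissible* for $h$ if $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, $g$ is $C$-increasing, and $f+g\circ h\not\equiv+\infty$, where $g(\infty_Y)=+\infty$. Set
$$\eta_1=\inf_{\lambda\in C^*}\{g^*(\lambda)+(f+(\lambda h))^*(\cdot)\},\qquad \eta_2=\inf_{\lambda\in C^*,\,u^*\in X^*}\{g^*(\lambda)+f^*(u^*)+(\lambda h)^*(\cdot-u^*)\},$$
$$E_1=\bigcup_{\lambda\in\operatorname{dom}g^*}\big((0,g^*(\lambda))+\operatorname{epi}(f+(\lambda h))^*\big),\qquad E_2=\operatorname{epi}f^*+\bigcup_{\lambda\in\operatorname{dom}g^*}\big((0,g^*(\lambda))+\operatorname{epi}(\lambda h)^*\big).$$

Suppose that $h$ is star $C$-lower semicontinuous. By [2, Section 3], each pair $(\eta_i,E_i)$ then arises as $(\eta,E)$ from a perturbation function of $f+g\circ h$, with perturbation space $Y$ or $Y\times X$, respectively. Hence
$$(f+g\circ h)^*=\operatorname{cl}\eta_i,\tag{1}$$
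and the condition $(RC_i)$, that $E_i$ is weak\* closed, is equivalent to
$$(f+g\circ h)^*=\eta_i,\quad\text{with the infimum attained.}\tag{2}$$

For $h$ merely $C$-epi-closed, formula (2) with $i=1$ is equivalent to another condition $(RC_1')$ from [1], see [2, Section 6]. The conjecture in [2] is that $(RC_1)$ can hold while $(RC_1')$ fails.

## 3. The lower semicontinuous hull along a segment

In this section $\tau$ is either the norm topology of $Z$ or, when $Z=X^*$, the weak\* topology. Hulls are taken with respect to $\tau$. In both cases balls are $\tau$-closed and $\tau$-closed sets are norm closed.

**Theorem 3.1:** *Let $v:Z\to\mathbb R\cup\{+\infty\}$ be convex, let $x\in\operatorname{dom}(\operatorname{cl}v)$ and let $B$ be a ball centered at $x$. Assume that*

*(H1) for each $r\in\mathbb R$, the set $B\cap\{v\le r\}$ is a countable union of $\tau$-closed sets;*

*(H2) $B\cap\operatorname{dom}(\operatorname{cl}v)\subseteq\operatorname{dom}v$.*

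*Then there is $z\in B\cap\operatorname{dom}v$ such that*
$$(\operatorname{cl}v)(x)=\lim_{t\downarrow0}v(x+t(z-x))\in\mathbb R.\tag{3}$$

We first treat bounded domains. In Lemmas 3.2–3.4 we assume that $v:Z\to\mathbb R\cup\{+\infty\}$ is convex, that $\operatorname{dom}v=\operatorname{dom}(\operatorname{cl}v)$ is bounded, and that each set $\{v\le r\}$ is a countable union of $\tau$-closed sets. Put $\mathcal P=\{q\in\ell^1:q\ge0,\ \sum_nq_n=1\}$.

**Lemma 3.2:** *If $v(a_n)\le M<+\infty$ for all $n$, then $v(\sum_n\pi_na_n)\le M$ for every $\pi\in\mathcal P$.*

**Proof:** We may assume that $\pi$ has infinite support and, after discarding indices, that all $\pi_n$ are positive. The set $\{\operatorname{cl}v\le M\}$ is closed and convex, so the convex function $V(q)=v(\sum_nq_na_n)$ is finite on $\mathcal P$. Thus $\mathcal P$ is a countable union of closed sets on each of which $V$ is bounded above. By Baire's theorem there are a finitely supported $\bar q\in\mathcal P$, $\rho\in(0,1)$ and $R\in\mathbb R$ such that
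$$V((1-\rho)\bar q+\rho q)\le R\qquad\forall q\in\mathcal P.$$

Take $\alpha\in(0,1)$ so small that $\alpha\bar q\le\pi$. The nonnegative sequence $\pi'=\pi-\alpha(1-\rho)\bar q$ has sum $1-\alpha+\alpha\rho>\alpha\rho$. Take a far tail of $\pi'$ together with a suitable fraction of its remaining terms. This gives $q\in\mathcal P$ such that $\pi'-\alpha\rho q$ is nonnegative and finitely supported. Hence
$$\pi=(1-\alpha)b+\alpha\big((1-\rho)\bar q+\rho q\big)$$
with a finitely supported $b\in\mathcal P$. Therefore $V(\pi)\le(1-\alpha)M+\alpha R$. Let $\alpha\downarrow0$. □

The next lemma is the core of the argument.

**Lemma 3.3:** *Let $L=\{v\le r\}$ and let $x$ belong to the $\tau$-closure of $L$. For every $\sigma\in(0,1)$ there are $y\in L$ and $\theta\in[0,\sigma]$ with $x+\theta(y-x)\in L$.*

**Proof:** Note that $x\in\operatorname{dom}v$. Translate so that $x=0$ and suppose that
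$$\theta y\notin L\qquad\forall y\in L\ \ \forall\theta\in[0,\sigma].\tag{4}$$
Write $L=\bigcup_{k\ge1}F_k$ with $\tau$-closed sets $F_k$, and let $R>0$ bound the norm on $L$. We construct a point of $L$ that lies in no $F_k$.

Start with any $u_1\in L$. Given $u_k\in L$ and $d_1,\dots,d_{k-1}>0$, put
$$\varepsilon_k=2^{-k-1}\min\{\sigma,d_1/R,\dots,d_{k-1}/R\}.$$
By (4), $\bar\theta=\inf\{\theta\in[0,1]:\theta u_k\in L\}$ is positive. Choose $\theta_k\in[\bar\theta,1]$ such that $\theta_ku_k\in L$ and $\gamma_k:=(1-\varepsilon_k)\theta_k<\bar\theta$.

The compact segment $[0,\gamma_ku_k]$ misses $L$. So there is a convex $\tau$-neighborhood $U$ of $0$ such that $[0,\gamma_ku_k]+U$ misses $F_k$. Pick $y_k\in L\cap U$ and set
$$u_{k+1}=(1-\varepsilon_k)\theta_ku_k+\varepsilon_ky_k=\gamma_ku_k+\varepsilon_ky_k\in L.$$
The whole segment $[0,u_{k+1}]$ lies in $[0,\gamma_ku_k]+U$, so it misses $F_k$. Choose a real $d_k>0$ not exceeding its norm distance from $F_k$. This completes the induction.

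Expanding the recursion gives $u_m=\theta y$ with $y\in L$ and
$$0<\theta\le\prod_{j<m}\gamma_j+\sum_j\varepsilon_j\le\prod_{j<m}\gamma_j+\frac\sigma2 .$$
Since $u_m\in L$, (4) forces $\prod_{j<m}\gamma_j>\sigma/2$ for all $m$. Consequently $\Gamma_k:=\prod_{j\ge k}\gamma_j$ tends to $1$. By the recursion and the summability of $(\varepsilon_j)$, the sequence $(u_m)$ converges in norm to a point $u$ satisfying
$$u=\Gamma_ku_k+\sum_{j\ge k}\varepsilon_j\Gamma_{j+1}y_j\qquad\forall k\ge1.\tag{5}$$
By (5), the distance from $u$ to $[0,u_{k+1}]$ is at most $R\sum_{j>k}\varepsilon_j<d_k$. Thus $u\notin F_k$ for every $k$.

On the other hand, $\Gamma_j+\varepsilon_j\Gamma_{j+1}\le\Gamma_{j+1}$, so the coefficients in (5) have sum at most $1$. Hence $u=\Gamma_ku_k+(1-\Gamma_k)w_k$, where $w_k$ is a countable convex combination of $0$ and the points $y_j$. Lemma 3.2 yields
$$v(u)\le\Gamma_kr+(1-\Gamma_k)\max\{r,v(0)\}\longrightarrow r.$$
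So $u\in L$, a contradiction. □

**Lemma 3.4:** *For every $x\in\operatorname{dom}v$ there is $z\in\operatorname{dom}v$ satisfying (3).*

**Proof:** Let $x=0$ and $c=(\operatorname{cl}v)(0)\in[-\infty,v(0)]$. If $c=v(0)$, take $z=0$. Otherwise choose $r_n\in(c,v(0))$ decreasing to $c$. Lemma 3.3 gives $y_n$ and $\theta_n\in(0,4^{-n}]$ with $v(y_n)\le r_n$ and $v(\theta_ny_n)\le r_n$. Put
$$z=\sum_j2^{-j}y_j,\qquad z_n=z-2^{-n}y_n,\qquad t_n=\frac{\theta_n}{\theta_n+2^{-n}}\in(0,2^{-n}].$$
By Lemma 3.2, $v(z)\le v(0)$ and $v(z_n)\le v(0)$. Since $t_nz=(1-t_n)\theta_ny_n+t_nz_n$, we obtain
$$v(t_nz)\le(1-t_n)r_n+t_nv(0)\longrightarrow c.$$
The real convex function $t\mapsto v(tz)$ on $[0,1]$ has a finite right limit at $0$. This limit is at least $c$, hence equal to $c$. □

**Proof of Theorem 3.1:** By (H1) and (H2), Lemma 3.4 applies to $v+\delta_B$, whose domain contains $x$. So $\psi=\operatorname{cl}(v+\delta_B)$ is proper, and at each point of its domain it is the limit of $v$ along a segment in $B$. It remains to show that $(\operatorname{cl}v)(x)\ge\psi(x)$. This is clear for the norm topology.

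Let now $Z=X^*$ carry the weak\* topology and let $\rho$ be the radius of $B$. Then $\psi=\varphi^*$, where $\varphi(\xi)=\sup_{y\in B}\{\langle y,\xi\rangle-\psi(y)\}$ is convex and Lipschitz on $X$. The infimum of $\varphi-\langle x,\cdot\rangle$ is $-\psi(x)$.

Given $\varepsilon>0$, Ekeland's principle provides an $\varepsilon$-minimizer $\xi$ of this function which minimizes $\varphi-\langle x,\cdot\rangle+\frac\rho2\|\cdot-\xi\|$. So there is $y\in\partial\varphi(\xi)$ with $\|y-x\|\le\rho/2$. The weak\* continuous affine function $a=\langle\cdot,\xi\rangle-\varphi(\xi)$ satisfies
$$a\le\psi,\qquad a(y)=\psi(y),\qquad a(x)\ge\psi(x)-\varepsilon.$$

By Lemma 3.4 there are $y_n\to y$ in norm with $v(y_n)\to a(y)$. Take $u\in\operatorname{dom}v$ and $t\in(0,1)$ with $t\|u-y\|<\rho/2$. For large $n$ the point $(1-t)y_n+tu$ lies in $B$, whence
$$(1-t)a(y_n)+ta(u)\le(1-t)v(y_n)+tv(u).$$
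In the limit, $a(u)\le v(u)$. Thus $a\le v$ on $Z$, and $(\operatorname{cl}v)(x)\ge\psi(x)-\varepsilon$. □

## 4. Moreau-Rockafellar results under dual solvability

### 4.1. *General perturbation functions*

**Theorem 4.1:** *Let $\Phi$ be a perturbation function and $x_0^*\in\operatorname{dom}p$. Assume that $(D_{x^*})$ is solvable for all $x^*\in B\cap\operatorname{dom}p$, where $B$ is a ball centered at $x_0^*$. Then there is $z^*\in B\cap\operatorname{dom}p$ such that*
$$p(x_0^*)=\lim_{t\downarrow0}\ \min_{y^*\in Y^*}\Phi^*\big(x_0^*+t(z^*-x_0^*),y^*\big).$$
*If moreover $x_0^*\in\operatorname{icr}(\operatorname{dom}p)$, then $(P_{x_0^*})$ and $(D_{x_0^*})$ have the same value.*

**Proof:** The function $\eta$ is convex, $\eta\ge p>-\infty$ and $\operatorname{cl}\eta=p$. Solvability gives (H2) for $v=\eta$. It also gives
$$B\cap\{\eta\le r\}=\bigcup_{k\ge1}\operatorname{Pr}_{X^*}\{(x^*,y^*):x^*\in B,\ \|y^*\|\le k,\ \Phi^*(x^*,y^*)\le r\}.$$
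The sets on the right are weak\* compact, so (H1) holds and Theorem 3.1 applies.

If $x_0^*\in\operatorname{icr}(\operatorname{dom}p)$, the convex function $t\mapsto\eta(x_0^*+t(z^*-x_0^*))$ is finite on a neighborhood of $0$. Hence it is continuous at $0$. □

**Theorem 4.2:** *For a perturbation function $\Phi$, stable strong duality holds if and only if*

*(a) $\operatorname{Pr}_{X^*}(E)=\operatorname{dom}p$, that is, $(D_{x^*})$ is feasible whenever $(P_{x^*})$ has a finite value, and*

*(b) $E$ meets every line of $X^*\times\mathbb R$ in a closed set.*

**Proof:** Stable strong duality means that $E=\operatorname{epi}p$, which implies (a) and (b).

Conversely, (b) for vertical lines gives $E=\operatorname{epi}\eta$. Together with (a), this shows that $(D_{x^*})$ is solvable for every $x^*\in\operatorname{dom}p$. Fix such an $x^*$ and take $z^*$ from Theorem 4.1. By convexity,
$$\eta(x^*+t(z^*-x^*))\le(1-t)p(x^*)+t\eta(z^*)\qquad\forall t\in(0,1].$$
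So $E$ contains the segment from $(x^*,p(x^*))$ to $(z^*,\eta(z^*))$, except possibly its first endpoint. By (b) it contains this endpoint too. Hence $E=\operatorname{epi}p$. □

There is also a primal counterpart.

**Corollary 4.3:** *Let $X$ be reflexive, let $\Phi$ be a perturbation function and put $v(y)=\inf_x\Phi(x,y)$. Assume that this infimum is finite and attained for all $y\in B\cap\operatorname{cl}(\operatorname{dom}v)$, where $B$ is a ball centered at $0$. Then the value of $(D_0)$ equals $\lim_{t\downarrow0}v(tz)$ for some $z\in\operatorname{dom}v$.*

**Proof:** If $v(y)=-\infty$, then $v(ty)=-\infty$ for all $t\in(0,1]$, which contradicts the assumption. So $v>-\infty$, and (H2) holds for the norm topology. The sets $\{y\in B:\min_{\|x\|\le k}\Phi(x,y)\le r\}$ are closed by weak compactness, which gives (H1). Now (3) holds at $0$. Since $(\operatorname{cl}v)(0)$ is finite, it equals $v^{**}(0)$, the value of $(D_0)$. □

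### 4.2. *Composed functions*

Applying Theorems 4.1 and 4.2 to the two perturbation functions of [2] gives the following.

**Theorem 4.4:** *Let $h$ be proper, $C$-convex and star $C$-lower semicontinuous, let $(f,g)$ be admissible, and put $G=\operatorname{dom}(f+g\circ h)^*$. Fix $i\in\{1,2\}$.*

*(a) Let $x^*\in G$. Assume that the infimum defining $\eta_i$ is finite and attained at all points of $G$ in some ball centered at $x^*$. Then for some $z^*\in G$*
$$(f+g\circ h)^*(x^*)=\lim_{t\downarrow0}\eta_i(x^*+t(z^*-x^*)).$$
*If $x^*\in\operatorname{icr}G$, both sides equal $\eta_i(x^*)$.*

*(b) $(RC_i)$ holds if and only if $\operatorname{Pr}_{X^*}(E_i)=G$ and $E_i$ meets every line in a closed set.*

*(c) If $G=\operatorname{icr}G$, then $(RC_i)$ holds if and only if the infimum defining $\eta_i$ is finite and attained throughout $G$.*

**Remark 1:** Part (c) applies whenever $G$ is an affine subspace, closed or not, and in particular when $\operatorname{dom}f$ is bounded. For example, let $f,g$ be proper, convex and lower semicontinuous on $X$, with intersecting domains, one of which is bounded. If the infimum in $f^*\Box g^*$ is always attained, then automatically $(f+g)^*=f^*\Box g^*$.

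### 4.3. *Examples*

**Example 4.5:** Solvability of the unperturbed dual problem is not enough. Let $X=\ell^1(\{0,1,\dots\})$, $S=\{x\ge0:\sum_nx_n=1\}$, $Y=\mathbb R$ and $C=\mathbb R_+$. Take
$$f(x)=x_0+\delta_S(x),\qquad g=\delta_{-C},\qquad h(x)=\sum_{n\ge1}x_n/n.$$
Then $G=X^*$ and
$$(f+(\lambda h))^*(x^*)=\max\Big\{x_0^*-1,\ \sup_{n\ge1}(x_n^*-\lambda/n)\Big\}.$$
At $x^*=0$ the primal value is $1$, while the dual value is $0$ and is attained. As Theorem 4.4 predicts, attainment fails arbitrarily near $0$, namely at $x_0^*=0$, $x_n^*=\varepsilon/\sqrt n$ for $n\ge1$, with $\varepsilon>0$.

**Example 4.6:** Each of the three obstructions can produce a gap on its own, already in Hilbert spaces. We specify a proper convex lower semicontinuous function $\Psi$, equal to $+\infty$ off the indicated set, and take $\Phi=\Psi^*$. In each case $\eta(0)=0$ and $p(0)=-1$.

(a) *Non-attainment.* Let $\Delta=\{t\in\ell^2:t\ge0,\ \sum_nt_n\le1\}$ and $\Psi(t,\mu)=-\sum_n\min\{t_n,2^{-n}\mu\}$ on $\Delta\times\mathbb R_+$. On $\Delta$ we have $\eta(t)=-\sum_nt_n$ and $p=-1$, and both functions are $+\infty$ elsewhere. The domains coincide and $\eta$ has no jumps along segments in $\Delta$.

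(b) *Infeasibility.* Let $A\mu=(\mu_n/n)_n$ on $\ell^2$, take $c\in\ell^2\setminus A(\ell^2)$, and let $\Psi(t,\mu)=\max\{\langle c,\mu\rangle,-1\}$ for $t=A\mu$. Every feasible dual problem is solvable and $\eta$ is continuous along lines in $A(\ell^2)$. Yet $p\equiv-1$, because $A\mu\mapsto\langle c,\mu\rangle$ is discontinuous.

(c) *A jump.* Let $\Psi(t,\mu)=\max\{-\sqrt{t\mu},-1\}$ on $\mathbb R_+^2$. The dual problem is solvable throughout $\operatorname{dom}p=\mathbb R_+$, and $\eta(t)=-1$ for $t>0$.

## 5. The topological assumption on the vector function

Consider the following two properties of $(Y,C)$.

**(P1)** If $(y_n)$ is bounded and $\bigcap_n\operatorname{cl}(\operatorname{co}\{y_k:k\ge n\}+C)\subseteq C$, then $\liminf_n\langle\lambda,y_n\rangle\ge0$ for all $\lambda\in C^*$.

**(P2)** If $y_1\le_Cy_2\le_C\dots\le_C0$ and every upper bound of $(y_n)$ lies in $C$, then $\langle\lambda,y_n\rangle\to0$ for all $\lambda\in C^*$.

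For an increasing sequence, the intersection in (P1) is the set of its upper bounds. Hence (P1) implies (P2) when $C$ is normal, since order intervals are then bounded.

Let $\mathcal H$ be the class of all proper, $C$-convex, $C$-epi-closed functions with closed domain, defined on a Banach space and taking values in $Y^\bullet$.

**Theorem 5.1:** *The following statements are equivalent.*

*(i) $(Y,C)$ satisfies (P1) and (P2).*

*(ii) Every $h\in\mathcal H$ is star $C$-lower semicontinuous.*

*(iii) $(f+g\circ h)^*=\operatorname{cl}\eta_1$ for every $h\in\mathcal H$ and every admissible $(f,g)$.*

*(iv) For every $h\in\mathcal H$ and every admissible $(f,g)$, the condition $(RC_1)$ implies (2) with $i=1$.*

*When (i) fails, counterexamples to (ii)–(iv) exist with $X=\ell^2$.*

The counterexamples are built from the following lemma.

**Lemma 5.2:** *Assume that (P1) or (P2) fails. Then there are $h_0\in\mathcal H$ with bounded domain $D_0\subseteq\ell^2$, a functional $\lambda\in C^*$ and $\beta>0$ with the following properties. One has $h_0(0)=0$, the set $h_0(D_0)$ is contained in the sum of a bounded set and $C$, and*
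$$(\lambda h_0)\ge-\beta-2\|\cdot\|,\qquad\liminf_{x\to0}(\lambda h_0)(x)=-\beta.\tag{6}$$

**Proof:** Suppose that $(y_n)$ and $\lambda$ violate (P1). Passing to a subsequence preserves the inclusion in (P1), so we may assume that $|\langle\lambda,y_n\rangle+\beta|\le2^{-n}$ for some $\beta>0$. Define $h_0(t)=\sum_nt_ny_n$ on $D_0=\Delta$, the set from Example 4.6. The inequality in (6) is immediate. The averages of the first $N$ unit vectors give the equality.

To check epi-closedness, let $t^j\to t$ and $h_0(t^j)\le_Cu_j\to u$. Choose $N_j\to\infty$ with $\sum_{n\le N_j}|t_n^j-t_n|\to0$. Then $\sum_{n\le N_j}t^j_ny_n\to h_0(t)$. Along a subsequence, $m_j=\sum_{n>N_j}t_n^j$ tends to some $m\ge0$. If $m=0$, then $h_0(t^j)\to h_0(t)$ and $h_0(t)\le_Cu$. If $m>0$, then for large $j$
$$\frac1{m_j}\Big(u_j-\sum_{n\le N_j}t_n^jy_n\Big)\in\operatorname{cl}(\operatorname{co}\{y_k:k>N_j\}+C).$$
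So $(u-h_0(t))/m$ belongs to the intersection in (P1), hence to $C$.

Suppose next that $(y_n)$ and $\lambda$ violate (P2). We may assume that $-\beta-2^{-n}\le\langle\lambda,y_n\rangle\le-\beta$ for some $\beta>0$. Put $c_n=y_{n+1}-y_n\in C$ and identify $D_0=[0,1]$ with a segment in $\ell^2$. Define $h_0(0)=0$ and
$$h_0(t)=y_1+\sum_n\max\{1-nt,0\}\,c_n\qquad(0<t\le1).$$
The $C$-epigraph of $h_0$ is the intersection of the $C$-epigraphs of the partial sums, which are continuous and $C$-convex on $[0,1]$. At $t=0$ this follows from the assumption on the upper bounds of $(y_n)$. Thus $h_0\in\mathcal H$. Moreover $h_0\ge_Cy_1$, and $-\beta-2t\le(\lambda h_0)(t)\le-\beta$ for $0<t\le1$, because $\sum_nn\langle\lambda,c_n\rangle\le2$. □

**Proof of Theorem 5.1:** (i)⇒(ii). Fix $h\in\mathcal H$ and $\lambda\in C^*$. We apply Theorem 3.1 to $v=(\lambda h)$ with the norm topology. Condition (H2) holds since $\operatorname{dom}h$ is closed.

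For (H1) it suffices to show that the closure of $\{x\in\operatorname{dom}h:\|h(x)\|\le k,\ v(x)\le r\}$ is contained in $\{v\le r\}$. Let $x_n\to x$ with $x_n$ in this set. Then $x\in\operatorname{dom}h$, and $y_n=h(x_n)-h(x)$ is bounded.

Let $u$ belong to the intersection in (P1). By $C$-convexity there are $\tilde x_n\in\operatorname{co}\{x_j:j\ge n\}$ and $u_n\to u$ with $h(\tilde x_n)\le_Ch(x)+u_n$. As $\tilde x_n\to x$, epi-closedness gives $u\in C$. By (P1), $v(x)\le\liminf_nv(x_n)\le r$.

It remains to exclude jumps along segments. After translations, let $h(0)=0$ and $z\in\operatorname{dom}h$. By $C$-convexity,
$$q(t)=\frac{h(tz)-th(z)}{1-t}\qquad(0<t<1)$$
increases as $t$ decreases, and $q(t)\le_C0$. If $u$ is an upper bound of $(q(1/n))_{n\ge2}$, then
$$h(z/n)\le_C(1-1/n)u+h(z)/n,$$
so $u\in C$ by epi-closedness. By (P2), $v(z/n)\to0=v(0)$. Theorem 3.1 now gives $\operatorname{cl}v=v$.

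The implications (ii)⇒(iii) and (ii)⇒(iv) are the results of [2] recalled in Section 2.

Finally assume that (i) fails. We disprove (iii) and (iv), and thereby (ii). Take $h_0,D_0,\lambda,\beta$ from Lemma 5.2 and $e\in Y$ with $\langle\lambda,e\rangle=1$. On the closed convex set
$$K=\{(w\xi,w):\xi\in D_0,\ 0\le w\le1\}$$
define $k(w\xi,w)=wh_0(\xi)$. This function is $C$-convex and $C$-epi-closed. At limit points with $w>0$ the latter follows on dividing by $w$, and at $w=0$ it follows from the assumption on $h_0(D_0)$.

On $X=\ell^2\times\mathbb R^2\cong\ell^2$ put
$$h(x,w,s)=k(x,w)+se,\qquad f=\delta_S,\qquad g=\delta_{\{y:\langle\lambda,y\rangle\le0\}},$$
where $\operatorname{dom}h=K\times\mathbb R$ and $S=\{(x,w,s)\in K\times\mathbb R:s\ge\beta w+3\|x\|\}$. Then $h\in\mathcal H$ and $(f,g)$ is admissible.

Let $\Sigma=\{(0,w,\beta w):0\le w\le1\}$. For $\zeta=(x,w,s)\in S$, (6) gives
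$$(\lambda h)(\zeta)\ge\|x\|+(s-\beta w-3\|x\|)\ge\tfrac14\operatorname{dist}(\zeta,\Sigma).\tag{7}$$
On $\Sigma$ one has $(\lambda h)=\beta w$. Hence $f+g\circ h=\delta_{\{0\}}$ and $(f+g\circ h)^*=0$.

Now choose $\xi_n\to0$ in $D_0$ with $(\lambda h_0)(\xi_n)\to-\beta$. The points $(w\xi_n,w,\beta w+3w\|\xi_n\|)$ of $S$ tend to $(0,w,\beta w)$, and $(\lambda h)$ tends to $0$ along them. Thus
$$(f+(\kappa\lambda h))^*(x^*)\ge\sigma_\Sigma(x^*)\qquad\forall\kappa\ge0\ \ \forall x^*\in X^*.$$
By (7), equality holds when $\kappa\ge4\|x^*\|$. Since $g^*=\delta_{\mathbb R_+\lambda}$, we get $\eta_1=\sigma_\Sigma$ and $E_1=\operatorname{epi}\sigma_\Sigma$. So $(RC_1)$ holds, but $\operatorname{cl}\eta_1=\eta_1\ne0$. □

The next statement shows what the criterion gives in concrete spaces.

**Proposition 5.3:** *Statement (i) of Theorem 5.1*

*(a) reduces to (P2) when $Y$ is reflexive; it then holds for all normal cones and for some non-normal pointed cones, but fails for the pointwise order of $H^1(0,1)$;*

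*(b) holds for $Y=c_0\times\mathbb R$ with $C=\{(z,t):\|z\|_\infty\le t\}$;*

*(c) holds for a separable Banach lattice if and only if the lattice is reflexive;*

*(d) holds for the lattice of continuous functions on the one-point compactification of an uncountable discrete set.*

**Proof:** (a) Every weak cluster point of $(y_n)$ belongs to the intersection in (P1). So (P1) holds in reflexive spaces, and the case of normal cones follows.

In $H^1(0,1)$, the functions $y_n(s)=-\max\{1-ns,0\}$ and the evaluation at $0$ violate (P2).

In $\ell^2(\mathbb R^2)$ let $C$ consist of the sequences whose $k$-th block $(a,b)$ satisfies $|a|\le kb$ for every $k$. This cone is not normal, since $0\le(1,1/k)\le(0,2/k)$ in the $k$-th block. For $(y_n)$ as in (P2), the $k$-th blocks increase to some $l_k\le0$. The vector with $k$-th block $l_k$ and all other blocks zero is an upper bound, so $l_k=0$. Dominated convergence gives (P2).

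(b) The cone is normal, so we check (P1). Let $y_n=(z_n,t_n)$ be bounded with $\liminf_n\langle\lambda,y_n\rangle<0$ for some $\lambda\in C^*$. Pass to a subsequence realizing this lower limit, along which $t_n\to t$ and $z_n\to\zeta\in\ell^\infty$ coordinatewise. Then $|\zeta_i|>t$ for some $i$.

Choose $s\in\{-1,1\}$ with $s\zeta_i=|\zeta_i|$ and $M\ge2\sup_n\|z_n\|_\infty$, and let $e_i$ be the $i$-th unit vector. The point $u=(Mse_i,\ M-(|\zeta_i|-t)/2)$ dominates $y_n$ for large $n$. So $u$ lies in the intersection in (P1), but not in $C$. This is the computation underlying the description of the ball topology of $c_0$, cf. [10].

(c) Sufficiency follows from (a). Assume (i) and $Y\ne\{0\}$. By separability, a downward directed set with infimum $0$ contains a decreasing sequence with infimum $0$. This sequence is weakly null by (P2), hence norm null by Mazur's theorem. So the norm is order continuous and order intervals are weakly compact [13, Theorem 2.4.2].

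Let $(y_n)$ be bounded and positive. The intersection in (P1) is nonempty, since otherwise (P1) would apply to all translates of $(y_n)$. Thus there are $u\in Y$ and $z_n\in\operatorname{co}\{y_k:k\ge n\}$ with $\|(z_n-u)^+\|\to0$. The distance from $z_n$ to $[0,u^+]$ tends to zero, so $(z_n)$ has a weak cluster point.

Consequently every decreasing sequence of nonempty closed convex subsets of the positive unit ball has a nonempty intersection. By Šmulian's criterion [8, V.6.2] this ball is weakly compact, and $Y$ is reflexive.

(d) Again it suffices to check (P1). Let $(y_n)$ be bounded by $M$ with $\liminf_n\langle\lambda,y_n\rangle<0$ for some $\lambda\ge0$. Outside one countable set, each $y_n$ equals its value at infinity. So a subsequence realizing the lower limit converges pointwise. By dominated convergence its limit is negative somewhere, and hence at an isolated point $\gamma$. Let $u$ equal half of that negative value at $\gamma$ and $M$ elsewhere. Then $u\notin C$, while $u\ge y_n$ for infinitely many $n$. □

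## 6. Discussion and an open problem

Since (2) with $i=1$ is equivalent to $(RC_1')$, Theorem 5.1 decides the conjecture of [2] for functions with closed domain, separately for each ordered Banach space. An example fulfilling $(RC_1)$ but not $(RC_1')$ exists exactly when (P1) or (P2) fails. Such examples exist for $c_0$, $L^1(0,1)$, the continuous functions on $[0,1]$ and $H^1(0,1)$, all with their usual orders. They do not exist for $L^p$ with $1<p<\infty$.

When (P1) and (P2) hold, a proper $C$-convex function on a Banach space is star $C$-lower semicontinuous precisely when its $C$-epigraph and its domain are closed. We have not classified functions with nonclosed domain. For these, epi-closedness in the sense of [12] is strictly weaker than star lower semicontinuity already in finite dimensions [2, Example 6.1]. Nor have we considered the stronger lower semicontinuity of [14].

Our proof of Theorem 3.1 uses the Banach space structure in an essential way when passing from a ball to the whole dual space. We leave open the following question.

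**Problem.** Does Theorem 4.1 remain true for Fréchet spaces $X$ and $Y$, if $(D_{x^*})$ is assumed solvable for every $x^*\in\operatorname{dom}p$?

## References

[1] R.I. Boţ, S.-M. Grad, and G. Wanka, *A new constraint qualification for the formula of the subdifferential of composed convex functions in infinite dimensional spaces*, Math. Nachr. 281 (2008), pp. 1088–1107.

[2] R.I. Boţ, S.-M. Grad, and G. Wanka, *Generalized Moreau-Rockafellar results for composed convex functions*, Optimization 58 (2009), pp. 917–933.

[3] J. Bourgain and H.P. Rosenthal, *Applications of the theory of semi-embeddings to Banach space theory*, J. Funct. Anal. 52 (1983), pp. 149–188.

[4] A. Brøndsted and R.T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965), pp. 605–611.

[5] R.S. Burachik, V. Jeyakumar, and Z.-Y. Wu, *Necessary and sufficient conditions for stable conjugate duality*, Nonlinear Anal. 64 (2006), pp. 1998–2006.

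[6] J.V. Burke, T. Hoheisel, and Q.V. Nguyen, *A study of convex convex-composite functions via infimal convolution with applications*, arXiv:1907.08318, 2019.

[7] R. Correa, A. Hantoute, and M.A. López, *Relaxation in infinite convex programming under Slater-type regularity conditions*, arXiv:2602.05457, 2026.

[8] N. Dunford and J.T. Schwartz, *Linear operators, Part I*, Interscience, New York, 1958.

[9] A. Gissler and T. Hoheisel, *A note on the K-epigraph*, arXiv:2107.00117, 2021.

[10] G. Godefroy and N.J. Kalton, *The ball topology and its applications*, Contemp. Math. 85 (1989), pp. 195–237.

[11] G.J.O. Jameson, *Convex series*, Proc. Cambridge Philos. Soc. 72 (1972), pp. 37–47.

[12] D.T. Luc, *Theory of vector optimization*, Springer, Berlin, 1989.

[13] P. Meyer-Nieberg, *Banach lattices*, Springer, Berlin, 1991.

[14] J.P. Penot and M. Théra, *Semicontinuous mappings in general topology*, Arch. Math. (Basel) 38 (1982), pp. 158–166.

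[15] T. Pennanen, *Graph-convex mappings and K-convex functions*, J. Convex Anal. 6 (1999), pp. 235–266.

[16] S.M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), pp. 130–143.

[17] R.T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.

[18] C. Ursescu, *Multifunctions with convex closed graph*, Czechoslovak Math. J. 25 (1975), pp. 438–441.

[19] J.P. Vielma, *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843, 2026.
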